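# A sharp limit on near-Gaussian entropy expansions with many moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the first $M$ moments of a univariate density lie at distance $t$ from those of the standard Gaussian, in orthonormal Hermite coordinates. Perturbation theory predicts that the smallest relative entropy compatible with these moments is about $t^2/2$. We determine how large it can actually be as $M\to\infty$ through even values. At radius $t=\exp(-M+sM^{1/3})$, the largest ratio of the true value to the prediction tends to $1/\{1-\Lambda(s)\}$, where $\Lambda(s)$ is the top eigenvalue of the Airy kernel on $(-s,\infty)$. From this scale onwards, no polynomial formula of degree $\exp\{o(M^{1/3})\}$ has uniformly vanishing relative error, even along a single suitably chosen ray of symmetric moments. For $t=e^{-\beta M}$ with $\frac12\log3<\beta<1$ we compute the exact exponential rate of the worst case, which is far larger than $t^2$.

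## 1. Introduction

Entropies of nearly Gaussian densities are often estimated from a finite set of moments. Chavez & Kleeman (2016) approach this by expanding a maximum entropy density about a Gaussian. Their fitting procedure accepts any number $M$ of moments, tests near-Gaussianity by checking that the fitted coefficients are small, and then raises the order of the expansion. The test makes no reference to $M$. We ask how close to Gaussian $M$ moments really have to be, and whether a higher order relaxes the requirement.

The earlier results known to us concern a fixed number of moments or a bounded interval. The quadratic entropy approximation goes back to Jones & Sibson (1987) and Hyvärinen (1998). Harremoës & Vignat (2011) prove it as a lower bound for one small negative Hermite moment of even order. It fails when only the top moment is raised, since this costs no entropy (Junk, 2000; see also Summy & Pullin, 2018). On a bounded interval, Barron & Sheu (1991) allow $M$ to grow and obtain quadratic bounds within a radius of order $1/M$. In the Gaussian setting, Basse-O'Connor & Kramer-Bang (2025) find exponential dependence on $M$ in a different problem, the normal approximation of sample Hermite moments.

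The failure studied here is opposite to the one described by Junk: the true loss of entropy is larger than predicted. We show that it begins at radius $e^{-M}$, and we prove matching upper and lower bounds on its size. Our tools are standard, namely entropy duality, hypercontractivity, the Airy limit of the Hermite kernel and weighted potential theory. To our knowledge the threshold, the limit in the critical window and the exponential rate beyond it are new.

Section 2 sets up the problem and the two methods used to bound the entropy. Section 3 finds the range of the second-order approximation, and Section 4 shows that polynomial corrections of degree $\exp\{o(M^{1/3})\}$ cannot extend it. Section 5 computes the worst case outside this range. Section 6 shows that our examples pass the coefficient check at the first step of the Chavez–Kleeman procedure, and Section 7 is a discussion.

## 2. Method outline

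Throughout, $M\ge4$ is even, and limits are taken as $M\to\infty$ unless stated otherwise. Let $\phi$ be the standard Gaussian density and $E$ its expectation. Write $\langle f,g\rangle=E(fg)$ and $\|f\|^2=E(f^2)$. Let $\mathcal P_M$ be the real polynomials of degree at most $M$, and let $h_0,h_1,\dots$ be the orthonormal Hermite polynomials with positive leading coefficients. The inequality $|h_k(x)|\le e^{x^2/4}$ (Indritz, 1961) gives

$$|f(x)|\le (M+1)^{1/2}\|f\|\,e^{x^2/4}\qquad(f\in\mathcal P_M).\tag{1}$$

Prescribing the moments $\mu_{(1)},\dots,\mu_{(M)}$ is the same as prescribing the means $\delta_k$ of $h_k$ for $1\le k\le M$. Put $\delta=\sum_{k=1}^M\delta_kh_k$. A density $p$ has these moments when

$$\int fp\,dx=E(f)+\langle f,\delta\rangle\qquad(f\in\mathcal P_M).\tag{2}$$

We define the *deficit*

$$J_M(\delta)=\inf\Big\{\int p\log(p/\phi)\,dx:\ p\text{ satisfies (2)}\Big\},$$

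with $J_M(\delta)=\infty$ if there is no such density. The supremum of the Shannon entropy under (2) is $\frac12\log2\pi+\frac12\mu_{(2)}-J_M(\delta)$.

Call $\delta$ *standard symmetric* if it is even and $\delta_2=0$, so that the variance is one and the prescribed odd moments vanish. We write $\Pi$ for the orthogonal projection that removes the components along $h_0,h_1,h_2$.

For $p\propto\phi e^f$ with $f\in\mathcal P_M$ and $E(f)=0$, a formal expansion of the exponential gives $\delta=f$ to first order. Substituting into the entropy and continuing gives the formal series

$$J_M(\delta)\sim\tfrac12\|\delta\|^2-\tfrac16E(\delta^3)+\cdots.\tag{3}$$

We test (3) through the quantities

$$R_M(t)=\sup_{0<\|\delta\|\le t}\frac{2J_M(\delta)}{\|\delta\|^2},\qquad W_M(t)=\sup_{\|\delta\|\le t}J_M(\delta).$$

Let $\psi(z)=e^z-1-z$. For $\eta\ge0$ we have $\psi(z)\le e^\eta z^2/2$ when $z\le\eta$, and $\psi(z)\le|z|$ when $z\le0$. Part (i) of the first lemma is the usual weak duality for maximum entropy (Mead & Papanicolaou, 1984).

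**Lemma 1.** *(i) For every $f\in\mathcal P_M$, $J_M(\delta)\ge\langle f,\delta\rangle-E\psi(f)$.*

*(ii) If $|g|\le\eta\le1$ and $\langle f,g\rangle=\langle f,\delta\rangle$ for all $f\in\mathcal P_M$, then $J_M(\delta)\le(1+\eta)\|g\|^2/2$.*

*Proof.* For (i), take expectations in $w\log w-w\ge wf-e^f$ with $w=p/\phi$, and use (2). For (ii), the density $(1+g)\phi$ satisfies (2), and $E(g)=0$. The bound follows from

$$(1+g)\log(1+g)-g=\sum_{k\ge2}\frac{(-g)^k}{k(k-1)}\le\frac{1+\eta}{2}\,g^2.\qquad\square$$

The second lemma produces a suitable $g$ by clipping a polynomial.

**Lemma 2.** *Let $\delta\neq0$, $0<\eta\le1$ and $0\le\lambda<1$. Suppose that $E(f^2 1_{|f|>\eta})\le\lambda\|f\|^2$ for every $f\in\mathcal P_M$ of norm $L=\|\delta\|/(1-\lambda)$. Then*

$$J_M(\delta)\le\frac{(1+\eta)\|\delta\|^2}{2(1-\lambda)}.$$

*Proof.* Let $\rho$ be Huber's function, with $\rho(0)=0$ and $\rho'(z)=\max\{-\eta,\min(z,\eta)\}$. Let $f$ minimize $E\rho(f)-\langle f,\delta\rangle$ over the ball $\|f\|\le L$ in $\mathcal P_M$, and put $g=\rho'(f)$. The projection of $g-\delta$ onto $\mathcal P_M$ equals $-\nu f$, where $\nu\ge0$, and $\nu=0$ unless $\|f\|=L$. If $\|f\|=L$, then

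$$-\nu L^2=\langle g,f\rangle-\langle\delta,f\rangle\ge(1-\lambda)L^2-\|\delta\|L=0.$$

So $\nu=0$ in either case, and Lemma 1(ii) applies to $g$. Finally, $\|g\|^2\le\langle g,f\rangle=\langle\delta,f\rangle\le\|\delta\|L$. $\square$

## 3. Second-Order Approximations

We first show that the leading term of (3) is accurate slightly inside the radius $e^{-M}$, apart from the contribution of the highest moments. We then describe its breakdown at that radius.

### 3.1. Moments inside the critical radius

**Theorem 1.** *Let $\omega_M\to\infty$. Uniformly over $\|\delta\|\le\exp(-M-\omega_MM^{1/3})$,*

$$\frac12\sum_{k\le M-\sqrt M}\delta_k^2-o(\|\delta\|^2)\ \le\ J_M(\delta)\ \le\ \frac12\|\delta\|^2+o(\|\delta\|^2).\tag{4}$$

*Proof.* Put $\kappa=M^{-1/3}$. Hypercontractivity (Nelson, 1973) states that $E|f|^q\le(q-1)^{qM/2}\|f\|^q$ for $f\in\mathcal P_M$ and $q\ge2$. Comparing second derivatives shows that $(2+\kappa)\log(1+\kappa)\le2\kappa+\kappa^3/6$. With $q=2+\kappa$, $\|f\|\le2\|\delta\|$ and $M$ large, we therefore have

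$$E(f^21_{|f|>1/M})\le(2M\|\delta\|)^\kappa e^{M\kappa+1/12}\|f\|^2\le2e^{-\omega_M}\|f\|^2.$$

Lemma 2 with $\eta=1/M$ and $\lambda=2e^{-\omega_M}$ gives the upper bound.

For the lower bound let $b=2\sqrt M\cosh\kappa$, so that $b^2/4=M+M^{1/3}+o(1)$. Induction on the recurrence $\sqrt{k+1}\,h_{k+1}=xh_k-\sqrt k\,h_{k-1}$ shows that $h_{k+1}(x)\ge e^\kappa h_k(x)>0$ for $x\ge b$ and $0\le k<M$.

Let $\delta'=\sum_{k\le M-\sqrt M}\delta_kh_k$ and $c_M=\sqrt M\exp(-M^{1/6})$. By parity and the Cauchy–Schwarz inequality, $|\delta'|\le c_M\|\delta\|h_M$ on $|x|\ge b$. Hence

$$f=\delta'-c_M\|\delta\|h_M$$

is nonpositive on $|x|\ge b$. By (1), it is uniformly $o(1)$ on $|x|\le b$. Lemma 1(i) now gives $J_M(\delta)\ge\langle f,\delta\rangle-\{1+o(1)\}\|f\|^2/2$. Since $c_M\to0$, this is the lower bound in (4). $\square$

The lower bound cannot include every coefficient, because $J_M(uh_M)=0$ for $u>0$ (Junk, 2000).

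### 3.2. Moments in the critical window

Let $\Lambda(s)$ be the largest eigenvalue of the Airy kernel $\int_0^\infty\mathrm{Ai}(x+z)\mathrm{Ai}(y+z)\,dz$ on $L^2(-s,\infty)$. It is continuous and lies strictly between $0$ and $1$, with limits $0$ and $1$ as $s\to-\infty$ and $s\to\infty$ (Tracy & Widom, 1994).

Fix $s\in\mathbb R$ and put

$$t_M(s)=\exp(-M+sM^{1/3}),\qquad b_\pm=2\sqrt M-sM^{-1/6}\pm M^{-1/3}.$$

These cutoffs satisfy

$$t_M(s)\,e^{b_\pm^2/4}=\exp\{\pm M^{1/6}+o(1)\}.\tag{5}$$

Let $\lambda_M$ be the maximum of $E(f^21_{|x|>b_-})$ over $f\in\mathcal P_M$ with $\|f\|=1$, and let $\lambda_M^+$ be the maximum over even $f$. This is a concentration problem of the type introduced by Slepian & Pollak (1961).

**Lemma 3.** *(i) Both $\lambda_M$ and $\lambda_M^+$ tend to $\Lambda(s)$. Also $E(f^21_{b_-<|x|\le b_+})\to0$ uniformly over $f\in\mathcal P_M$ with $\|f\|=1$.*

*(ii) A maximizer for $\lambda_M^+$ has degree exactly $M$ and no real zero with $|x|\ge b_-$.*

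*Proof.* Put $\varphi_k=h_k\phi^{1/2}$ and $K_n(x,y)=\sum_{k<n}\varphi_k(x)\varphi_k(y)$. After centring at $\sqrt{n-1/2}+\sqrt{n+1/2}$ and scaling by $n^{-1/6}$, the operator $K_n$ converges in trace norm to the Airy operator on $L^2(s_0,\infty)$, for every fixed $s_0$ (Johnstone & Ma, 2012, §3). Hence, for $n\in\{M,M+1,M+2\}$, the norm and trace of $K_n$ on $L^2(b_\pm,\infty)$ converge to those of the Airy operator on $L^2(-s,\infty)$. Subtracting traces gives

$$\int_{b_-}^{b_+}K_{M+1}(x,x)\,dx\to0,\qquad\int_{b_-}^\infty(\varphi_M^2+\varphi_{M+1}^2)\,dx\to0.\tag{6}$$

The first limit proves the second assertion of (i), since $f(x)^2\phi(x)\le K_{M+1}(x,x)$ when $\|f\|=1$.

The Christoffel–Darboux formula reads

$$K_{M+1}(x,y)=\sqrt{M+1}\ \frac{\varphi_{M+1}(x)\varphi_M(y)-\varphi_M(x)\varphi_{M+1}(y)}{x-y}.$$

Together with the second limit in (6), it shows that $K_{M+1}(x,-y)$ has Hilbert–Schmidt norm $o(1)$ on $L^2(b_-,\infty)$. The concentration problem splits into even and odd parts. Their maxima are the operator norms of $K_{M+1}(x,y)\pm K_{M+1}(x,-y)$ on this space, and both tend to $\Lambda(s)$. This proves (i).

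For (ii), let $f$ be a maximizer and put $w=1_{|x|>b_-}-\lambda_M^+$. For all even $u\in\mathcal P_M$, maximality gives

$$E(wu^2)\le0,\qquad E(wfu)=0.\tag{7}$$

Since $0<\lambda_M^+<1$, we have $w(x)(x^2-b_-^2)>0$ almost everywhere. If $f$ had degree below $M$, the choice $u=(x^2-b_-^2)f$ would contradict (7). If $f=(x^2-z^2)u$ with $z\ge b_-$, then

$$0=E(wfu)=E\{w(x^2-b_-^2)u^2\}-(z^2-b_-^2)E(wu^2)>0,$$

which is again impossible. $\square$

**Theorem 2.** *For every fixed $s\in\mathbb R$,*

$$R_M\{t_M(s)\}\to\frac1{1-\Lambda(s)}.\tag{8}$$

*Moreover, for large $M$ there are standard symmetric $v_M$, with $\|v_M\|=1$ and $\langle v_M,h_M\rangle<0$, such that $2J_M\{t_M(s)v_M\}/t_M(s)^2$ has the same limit.*

*Proof.* Write $t=t_M(s)$. By (1) and (5), polynomials in $\mathcal P_M$ of norm $O(t)$ are uniformly $o(1)$ on $|x|\le b_-$. So Lemma 2 applies to every nonzero $\delta$ with $\|\delta\|\le t$, with $\lambda=\lambda_M$ and a common $\eta=o(1)$. Lemma 3(i) then gives the upper bound in (8).

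For the lower bound, let $f_0$ be a maximizer for $\lambda_M^+$. By Lemma 3(ii) we may take it to be negative on $|x|\ge b_-$. From (7),

$$\lambda_M^+\langle f_0,h_k\rangle=E(f_0h_k1_{|x|>b_-})\to0\qquad(k=0,2),$$

so $\|\Pi f_0\|\to1$. Put $v_M=\Pi f_0/\|\Pi f_0\|$, $A=1/\{1-\Lambda(s)\}$ and $f=Atf_0$.

We have $\sup_xf(x)\le o(1)$, and $f<0$ on $|x|\ge b_-$. The two bounds on $\psi$ therefore give

$$E\psi(f)\le\{1+o(1)\}\frac{A^2t^2}{2}E(f_0^21_{|x|\le b_+})+At\,E(|f_0|1_{|x|>b_+}).$$

The first expectation on the right tends to $1/A$ by Lemma 3(i). The second is at most $e^{-b_+^2/4}$ by the Cauchy–Schwarz inequality, and this is $o(t)$ by (5). Lemma 1(i) yields

$$J_M(tv_M)\ge At^2\|\Pi f_0\|-\tfrac12At^2-o(t^2)=\tfrac12At^2-o(t^2).\qquad\square$$

For fixed $M$, the second-order formula is correct near the origin along this ray:

$$2J_M(uv_M)/u^2\to1\qquad(u\downarrow0).\tag{9}$$

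The lower bound in (9) follows from Lemma 1(i) with $f=uv_M$, since $v_M$ is bounded above. The upper bound follows from Lemma 2, since $E(f^21_{|f|>\eta})\le9^M\|f\|^4/\eta^2$.

In particular $R_M\ge1$, and $R_M$ is nondecreasing by definition. Theorem 2 therefore gives, for any positive sequence $t=t_M$,

$$R_M(t)\to1\quad\text{if and only if}\quad M^{-1/3}(M+\log t)\to-\infty.\tag{10}$$

Likewise $R_M(t)\to\infty$ if and only if the same expression tends to $+\infty$.

## 4. Higher-Order Approximations

One might hope to remove the discrepancy in (8) by adding terms. Part (i) of the next theorem rules this out for polynomials of degree $\exp\{o(M^{1/3})\}$, even if their coefficients are tuned to the ray in question. Part (ii) shows that the terms actually supplied by (3) shrink the range of validity.

**Theorem 3.** *(i) Fix $s<s'$, and let $v_M$ be the directions in Theorem 2 for the value $s$. For any real polynomials $S_M$ of degree at most $N_M=\exp\{o(M^{1/3})\}$,*

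$$\liminf_{M\to\infty}\ \sup_{0<u\le t_M(s')}\left|\frac{S_M(u)}{J_M(uv_M)}-1\right|\ \ge\ \frac{\Lambda(s)}{2-\Lambda(s)}.\tag{11}$$

*(ii) Let $S_M(u)$ be the series (3) at $\delta=-uh_M$, truncated at any degree $N_M$ with $3\le N_M\le e^{M/100}$. On $0<u\le e^{-1.01M}$ we have $J_M(-uh_M)\le u^2$ for large $M$, whereas $\sup_u|S_M(u)|/u^2\to\infty$.*

*Proof.* We use Markov's inequality: a polynomial $q$ of degree at most $N$ satisfies $\max_{[0,t]}|q'|\le2N^2t^{-1}\max_{[0,t]}|q|$.

For (i), suppose that the supremum in (11) is at most $c<1$ along a subsequence. Theorem 2 at $s'$ shows that $q(u)=2S_M(u)/u^2$ is bounded on $(0,t_M(s')]$, uniformly in $M$. In particular $q$ is a polynomial, and Markov's inequality gives

$$|q\{t_M(s)\}-q(0)|=O\big(N_M^2e^{-(s'-s)M^{1/3}}\big)=o(1).$$

Now $q(0)\le1+c$ by (9), while $q\{t_M(s)\}\ge(1-c)/\{1-\Lambda(s)\}-o(1)$ by Theorem 2. Thus $(1+c)\{1-\Lambda(s)\}\ge1-c$, which rearranges to $c\ge\Lambda(s)/\{2-\Lambda(s)\}$.

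For (ii), the bound on $J_M$ comes from Theorem 1. The Hermite product formula gives

$$E(h_M^3)=\binom{M}{M/2}^{3/2}\ge\frac{2^{3M/2}}{(M+1)^{3/2}}.$$

The polynomial $S_M(u)/u^2$ has derivative $E(h_M^3)/6$ at zero. By Markov's inequality its maximum modulus on the stated interval is at least $e^{-1.03M}E(h_M^3)/12$. This diverges because $\frac32\log2>1.039$. $\square$

As $s\to\infty$, the right side of (11) tends to one, which is the relative error of reporting no deficit at all.

## 5. The Entropy Beyond the Critical Radius

We now find the worst-case deficit at larger distances. For $0<\theta\le\pi/2$ put

$$j(\theta)=\frac{2\pi\cos^2\theta}{\pi+2\theta+\sin2\theta},\qquad\alpha(r)=\arctan\Big(\frac{\tan\theta}{r}\Big),\tag{12}$$

with $\alpha\equiv\pi/2$ when $\theta=\pi/2$. The function $\alpha(r)-r(\theta+\pi/2)$ decreases strictly from $\pi/2$ to $-\pi/2$ on $0<r<1$. Let $r_*$ be its zero, and define

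$$\beta(\theta)=\operatorname{artanh}r_*+j(\theta)\Big\{\frac12-\frac{\alpha(r_*)}{\pi}\Big\}.\tag{13}$$

**Theorem 4.** *The function $\beta(\theta)$ decreases continuously and strictly from $\beta(0+)=1$ to $\beta(\pi/2)=\frac12\log3$. For fixed $\beta$,*

$$-\frac1M\log W_M(e^{-\beta M})\to\begin{cases}2\beta,&\beta\ge1,\\ j(\theta),&\beta=\beta(\theta),\quad 0<\theta<\pi/2.\end{cases}\tag{14}$$

*If $\beta<\frac12\log3$, then $W_M(e^{-\beta M})=\infty$ for large $M$. These statements also hold when $W_M$ is restricted to standard symmetric $\delta$.*

*Proof.* We begin with the properties of $\beta(\theta)$. Write $\alpha_*=\alpha(r_*)$ and differentiate both $\alpha_*=\arctan(r_*^{-1}\tan\theta)$ and $\alpha_*=r_*(\theta+\pi/2)$. Eliminating $d\theta$ gives

$$\frac{dr_*}{1-r_*^2}=\frac j\pi\,d\alpha_*,\qquad\text{so that}\qquad d\beta=\Big(\frac12-\frac{\alpha_*}\pi\Big)dj.$$

Here $\alpha_*<\pi/2$ for $\theta<\pi/2$, and $j$ decreases strictly from $2$ to $0$. The endpoint values follow from $r_*^2\le(2/\pi)\tan\theta$ and from $r_*=1/2$ at $\theta=\pi/2$.

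Now fix $0<\theta<\pi/2$ and write $j=j(\theta)$, $\beta=\beta(\theta)$. Constants may depend on $\theta$.

*Step 1: an extremal problem for polynomials.* Consider the even convex function

$$Q(y)=\max\Big(\frac{y^2}4-\frac j2,\ \frac{y^2}2-j\Big).$$

We use the following facts about the weight $e^{-Q}$ on $\mathbb R$ (Saff & Totik, 1997, Chapters I, III and IV).

(a) Its equilibrium measure is supported on $[-a,a]$, where $a$ maximizes the Mhaskar–Saff functional $\log(a/2)-(2/\pi)\int_0^{\pi/2}Q(a\cos\xi)\,d\xi$.

(b) There is a continuous even function $V$ on $\mathbb C$, harmonic off $[-a,a]$, with $V(z)=\log|z|+O(1)$ at infinity. It satisfies $V=Q$ on $[-a,a]$ and $V\le Q$ on $\mathbb R$.

(c) Every $P\in\mathcal P_n$ satisfies $|P(z)|\le e^{nV(z)}\max_{[-a,a]}(|P|e^{-nQ})$ on $\mathbb C$.

(d) There are $P_n\in\mathcal P_n$, the normalized weighted Fekete polynomials, with $|P_n|\le e^{nV}$ everywhere and $n^{-1}\log|P_n(z)|\to V(z)$ off $[-a,a]$.

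The derivative of the functional in (a), multiplied by $a$, is decreasing in $a$. It vanishes when

$$a^2=\frac{4\pi}{\pi+2\theta+\sin2\theta},\qquad 2j=a^2\cos^2\theta.\tag{15}$$

For $y>a$ put $r=(1-a^2/y^2)^{1/2}$. By (b) and the Poisson formula for $\mathbb C\setminus[-a,a]$,

$$V(y)=\operatorname{artanh}r+\frac2\pi\int_0^{\pi/2}Q(a\cos\xi)k(\xi)\,d\xi,\qquad k(\xi)=\frac r{\sin^2\xi+r^2\cos^2\xi}.$$

Here $Q(a\cos\xi)=(a^2\cos^2\xi-2j)(1+1_{\xi<\theta})/4$. Also $\int_0^\theta k=\alpha(r)$, $\int_0^{\pi/2}k=\pi/2$ and $a^2\cos^2\xi\;k(\xi)=y^2\{k(\xi)-r\}$. Hence

$$V(y)-\frac{y^2}4+j=\operatorname{artanh}r+\frac{y^2}{2\pi}\Big\{\alpha(r)-r\Big(\theta+\frac\pi2\Big)\Big\}+j\Big\{\frac12-\frac{\alpha(r)}\pi\Big\}.\tag{16}$$

We have $(1-r^2)^{-1}=y^2/a^2$ and $\alpha'(r)=-y^2\sin\theta\cos\theta/(y^2-2j)$. By (15), the partial derivative of the right side of (16) in $r$ therefore vanishes. Its total derivative in $y$ is $(y/\pi)\{\alpha(r)-r(\theta+\pi/2)\}$, so its maximum occurs at the point $y_*>a$ where $r=r_*$.

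On $[0,a]$, the function $V-y^2/4=Q-y^2/4$ is nondecreasing and starts at $-j/2$. It follows that

$$\max_{y\in\mathbb R}\{V(y)-y^2/4\}=V(y_*)-y_*^2/4=\beta-j>-j/2.\tag{17}$$

*Step 2: the upper bound.* Define

$$G(x)=\min\{1,\exp(x^2/4-jM/2)\}\,1_{|x|\le a\sqrt M}.$$

With $x=\sqrt M\,y$ and $|y|\le a$, we have $G(x)\phi(x)=(2\pi)^{-1/2}e^{-M\{j+Q(y)\}}$. We claim that, uniformly over $f\in\mathcal P_M$,

$$\|f\|\le e^{\beta M+o(M)}E(|f|G).\tag{18}$$

Put $P(y)=f(\sqrt M\,y)$. Scale $f$ so that $\max_{[-a,a]}(|P|e^{-MQ})=1$, with the maximum attained at $y_0$. By (c), (17) and the logarithmic growth of $V$, we have $\|f\|\le e^{(\beta-j)M+o(M)}$.

Fix $\kappa>0$. By (c) and the continuity of $V$, $|P|\le e^{M\{Q(y_0)+\kappa\}}$ on a complex disc about $y_0$ whose radius depends only on $\kappa$ and $\theta$. Cauchy's estimate for $P'$ then shows that $|P|\ge|P(y_0)|/2$ on a subinterval of $[-a,a]$ that contains $y_0$ and has length $c_\kappa e^{-\kappa M}$. On this subinterval $MQ$ varies by $o(1)$. As $\kappa$ is arbitrary, $E(|f|G)\ge e^{-jM-o(M)}$, which proves (18).

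Let $\beta'>\beta$ and $\|\delta\|\le e^{-\beta'M}$. For large $M$, (18) gives $|\langle f,\delta\rangle|\le E(|f|G)$ on $\mathcal P_M$. The Hahn–Banach theorem in $L^1(G\phi\,dx)$ provides $g$ with $|g|\le G\le1$ and $\langle f,g\rangle=\langle f,\delta\rangle$ on $\mathcal P_M$. By Lemma 1(ii),

$$W_M(e^{-\beta'M})\le E(G^2)\le a\sqrt M\,e^{-jM}\qquad(\beta'>\beta,\ M\text{ large}).\tag{19}$$

*Step 3: the lower bound.* Take $n=M/2$ in (d) and put

$$f(x)=-\tfrac12\{P_n(x/\sqrt M)^2+P_n(-x/\sqrt M)^2\}.$$

This polynomial is even and nonpositive, and $|f(\sqrt M\,y)|\le e^{MV(y)}$. Since $V\le Q$ and $\min(Q,2Q)=y^2/2-j$, at $x=\sqrt M\,y$ we have

$$\psi(f)\le\min(|f|,f^2)\le e^{M\{V(y)-Q(y)\}}e^{M(y^2/2-j)}.$$

The integrals $\int(1+y^2)e^{M(V-Q)}dy$ are bounded in $M$. Hence $E\psi(f)=O(\sqrt M\,e^{-jM})$.

Similarly, $Q-y^2/2\le-j/2$ shows that the components of $f$ along $h_0$ and $h_2$ are $O(M^{3/2}e^{-jM/2})$. On the other hand, (1) at $x=\sqrt M\,y_*$, together with (d) and (17), gives $\|f\|\ge e^{(\beta-j)M-o(M)}$. By the strict inequality in (17), the same lower bound holds for $\|\Pi f\|$.

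For $\beta'<\beta$, take the standard symmetric $\delta=e^{-\beta'M}\Pi f/\|\Pi f\|$. Lemma 1(i) gives, for large $M$,

$$J_M(\delta)\ge e^{(\beta-\beta'-j)M-o(M)}-O(\sqrt M\,e^{-jM})\ge e^{-jM}.\tag{20}$$

To obtain the second line of (14), set $\beta'=\beta(\theta)$. Apply (19) at an angle slightly above $\theta$ and (20) at an angle slightly below it. Then let both angles tend to $\theta$.

*Step 4: the remaining ranges.* If $\beta\ge1$, Theorem 2 with $s=0$ gives $W_M(e^{-\beta M})=O(e^{-2\beta M})$. Lemma 1(i) with $f=\delta=-e^{-\beta M}h_4$ gives a matching lower bound.

Finally let $\beta<\frac12\log3$, $n=M/2$ and $f=h_n^2$. The growth of $\|f\|$ is classical (see Larsson-Cohn, 2002). The Hermite product formula and the Cauchy–Schwarz inequality give

$$\|f\|^2=\sum_{k=0}^n\binom nk^2\binom{2k}k\ge\frac{9^n}{(n+1)(2n+1)}.$$

The components of $f$ along $h_0$ and $h_2$ are $1$ and $\sqrt2\,n$. For $\delta=-e^{-\beta M}\Pi f/\|\Pi f\|$, equation (2) therefore assigns a negative mean to $h_n^2$ when $M$ is large. No density has these moments. $\square$

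As an illustration, $\theta=\pi/8$ gives $\beta\approx0.72$ and $j\approx1.16$. The worst deficit at that radius $t$ is then about $t^{1.62}$ rather than $t^2$. For $\theta=\pi/4$ we get $\beta\approx0.60$ and $j\approx0.55$, so the worst deficit is about $t^{0.92}$, larger than the perturbation itself. In both cases (14) shows that, for large $M$, every moment vector in the ball belongs to a probability density.

## 6. Density Estimation

The first step of the Chavez–Kleeman procedure, their equation (61), chooses $\sigma$ and $\varepsilon_k$ so that

$$\frac C\sigma\,\phi\Big(\frac x\sigma\Big)\Big(1+\sum_{1\le k\le M,\ k\ne2}\varepsilon_kx^k\Big)\tag{21}$$

has unit integral and the prescribed moments. Their check (62) asks that each $\varepsilon_k\sigma^k$ be small. They also take the even coefficients to be negative; we examine only the check on size.

**Theorem 5.** *Fix $\beta>0$. For large $M$ and every $\|\delta\|\le e^{-\beta M}$, the moment equations for (21) have a real solution with $\sigma>0$ and $\max_k|\varepsilon_k|\sigma^k\le e^{-\beta M+o(M)}$.*

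*Proof.* For $k=i+2m$, the coefficient of $x^i$ in $h_k$ has modulus $\sqrt{k!}/(i!\,2^mm!)\le k^{i/2}/i!$. So every monomial coefficient of $f\in\mathcal P_M$ has modulus at most $(M+1)^{1/2}e^{\sqrt M}\|f\|$. The coefficient of $x^2$ has modulus at most $M^{3/2}\|f\|$.

Let $D=x\,d/dx$ on $\mathcal P_M$. From $Dh_k=kh_k+\sqrt{k(k-1)}\,h_{k-2}$ we see that $\|D\|\le2M$, and that the adjoint satisfies $D^*1=x^2-1$. Put $\sigma=e^\tau$ and $g_\tau=e^{-\tau D^*}(1+\delta)$. Since $(e^{-\tau D}f)(x)=f(x/\sigma)$, the function $\sigma^{-1}\phi(x/\sigma)g_\tau(x/\sigma)$ satisfies (2).

Write $t=e^{-\beta M}$. For $|\tau|\le2M^{3/2}t$,

$$\|g_\tau-1-\delta+\tau(x^2-1)\|=O(M^5t^2).$$

The coefficient of $x^2$ in $g_\tau$ therefore has opposite signs at the two ends of this range, and vanishes at some $\tau$ within it. There $\|g_\tau-1\|=O(M^{3/2}t)$. Factoring out the constant term, which is $1+o(1)$, gives (21) with $\varepsilon_k\sigma^k=O(M^2e^{\sqrt M}t)$. $\square$

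Thus the examples of Sections 3–5 pass the first check with exponentially small coefficients. This includes those whose deficit is underestimated by an exponentially large factor, and those that are not the moments of any distribution.

## 7. Discussion and Further Work

The radius $e^{-M}$ has a simple interpretation. A polynomial of degree $M$ and norm $t$ can concentrate its squared norm near $|x|=2\sqrt M$, where its size is about $te^M$. Once this exceeds one, a negative perturbation asks for the removal of more probability than the Gaussian has there. The moments must then be matched by changing the density further in, at a higher cost. Theorems 2 and 4 compute that cost.

The two theorems are proved by different methods, and they agree where their ranges meet. Expanding (12) and (13) as $\theta\to0$ gives $2\beta-j\sim(2\sqrt2/3)(1-\beta)^{3/2}$. This matches the asymptotic relation $-\log\{1-\Lambda(s)\}\sim(2\sqrt2/3)s^{3/2}$ of Tracy & Widom (1994).

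The criterion (10) also holds in $\mathbb R^d$, uniformly in $d$, when all mixed moments of degree at most $M$ are prescribed. The proof of the upper bound in (4) does not involve the dimension, and the lower bound in (8) carries over by letting $f$ and $\delta$ depend on one coordinate. We have proved the exact limits (8) and (14) only for $d=1$.

Our results are worst-case and asymptotic in $M$, and useful numerical radii for small $M$ remain to be found. Theorem 3 concerns polynomial formulas. It does not cover resummations or the higher-order implicit equations of the Chavez–Kleeman procedure, whose exact range of validity we leave open.

## References

Barron, A. R. & Sheu, C.-H. (1991). Approximation of density functions by sequences of exponential families. *Ann. Statist.* **19**, 1347–69.

Basse-O'Connor, A. & Kramer-Bang, D. (2025). Exponential dimensional dependence in high-dimensional Hermite method of moments. arXiv:2502.17431.

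Chavez, G. V. & Kleeman, R. (2016). Near-Gaussian entropic functional calculation and density estimation using an asymptotic series. arXiv:1606.01382.

Harremoës, P. & Vignat, C. (2011). Lower bounds on information divergence. arXiv:1102.2536.

Hyvärinen, A. (1998). New approximations of differential entropy for independent component analysis and projection pursuit. *Adv. Neural Inf. Process. Syst.* **10**, 273–9.

Indritz, J. (1961). An inequality for Hermite polynomials. *Proc. Amer. Math. Soc.* **12**, 981–3.

Johnstone, I. M. & Ma, Z. (2012). Fast approach to the Tracy–Widom law at the edge of GOE and GUE. *Ann. Appl. Probab.* **22**, 1962–88.

Jones, M. C. & Sibson, R. (1987). What is projection pursuit? *J. R. Statist. Soc.* A **150**, 1–37.

Junk, M. (2000). Maximum entropy for reduced moment problems. *Math. Models Methods Appl. Sci.* **10**, 1001–25.

Larsson-Cohn, L. (2002). $L^p$-norms of Hermite polynomials and an extremal problem on Wiener chaos. *Ark. Mat.* **40**, 133–44.

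Mead, L. R. & Papanicolaou, N. (1984). Maximum entropy in the problem of moments. *J. Math. Phys.* **25**, 2404–17.

Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* **12**, 211–27.

Saff, E. B. & Totik, V. (1997). *Logarithmic Potentials with External Fields*. Berlin: Springer.

Slepian, D. & Pollak, H. O. (1961). Prolate spheroidal wave functions, Fourier analysis and uncertainty, I. *Bell Syst. Tech. J.* **40**, 43–63.

Summy, D. P. & Pullin, D. I. (2018). On the five-moment Hamburger maximum entropy reconstruction. *J. Statist. Phys.* **172**, 854–79.

Tracy, C. A. & Widom, H. (1994). Level-spacing distributions and the Airy kernel. *Commun. Math. Phys.* **159**, 151–74.
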